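\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\BF}{\mathrm{BF}}
\newcommand{\lb}{\bar\lambda}
\newcolumntype{L}{>{\raggedright\arraybackslash}X}

\title{\Large\bf Two measures of equal mass: A short proof of the sharp sensitivity bounds for principal stratification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Harhay and Li bounded the mean outcome in a principal stratum when an unmeasured confounder breaks principal ignorability. Their theorem is false with the definitions first printed, and they have since corrected it. This article gives a short, self-contained proof of the corrected theorem, which contains the original formula as a special case. The bounding factor comes from integrating one function against two nonnegative measures of equal mass. Sharpness comes from sliding a window along a quantile function. No optimization problem is solved, and the confounder and the bounded outcome may have any distribution. The first step is reversible, so the same argument also gives the exact identified set when the limits are placed on the confounder's relative risks themselves.
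\end{abstract}

\section{Introduction}

Principal causal effects (PCEs) compare treatments among units that share the same potential values of an intermediate variable \citep{FR}. Each observed cell mixes two such strata, and the data do not say how the outcomes in the cell are divided between them. Principal ignorability settles the matter by giving both strata the same conditional mean \citep{DL}. It cannot be checked, so one wants to know how far the means can move when it fails.

Earlier answers are of three kinds: (i) worst-case bounds, obtained by trimming the outcome distribution \citep{HM,ZR,Lee}; (ii) analyses that fix a contrast between the two stratum means \citep{DL}; and (iii) bounds that limit the size of the violation \citep{CHLa,CHLb,PLY}. The main theorem of \citet[Theorem 1]{CHLa} is of the third kind and builds on the bounding factor of \citet{DV}. As printed it is false (Section \ref{sec:examples}), as its authors point out in their revision \citep{CHLb}. The revision measures selection in both directions, treats the outcome and its complement separately, and adds a trimmed mean to each bound.

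This article proves the corrected theorem in full: the passage from the confounder to the bounds, attainment of every value between the bounds, and simultaneous attainment across cells and covariate values. The main simplification is in the first of these. \citet[eAppendix, Proposition A.2]{DV} reduce to a two-level confounder and then maximize a ratio using auxiliary monotonicity lemmas. \citet[Proposition 1]{CHLb} obtain a smaller constant as the value of a two-sided extremal problem. Here that constant is the single inequality \eqref{eq:key}. Table \ref{tab:comparison} compares the routes. The supplementary proofs of Chen et al.\ were not available to me, so for their work the comparison rests on the main texts.

\begin{table}[htbp]
\centering\small
\caption{Steps in the derivation of the bounds.}\label{tab:comparison}
\begin{tabularx}{\textwidth}{lLL}
\toprule
Step & Earlier route & This article\\
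\midrule
Bounding factor & Extremal problem over confounder distributions & Two measures of equal mass\\
Validity & Mixture algebra and the trimming bound & The same algebra; trimming derived in one line\\
Sharpness & Given limits on ratios of stratum means & One sliding window, which also covers limits on the relative risks\\
\bottomrule
\end{tabularx}
\end{table}

The ingredients have precedents. Lemma \ref{lem:BF}, Theorem \ref{thm:main} and its corollaries are results of Chen et al., and the mixture algebra is theirs. The range of the mean of a mixture component is due to \citet{HM}. The two measures are borrowed from differential privacy, where they show that a pair of laws with bounded likelihood ratio can be generated from randomized response \citep{KOV,MV}. Related mixture representations are used in sensitivity analysis by \citet{DGK} and \citet{Ohnishi}. The contribution here is the short proof assembled from them and its by-product, Theorem \ref{thm:RR}.

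Section \ref{sec:setup} fixes notation, Section \ref{sec:bounds} states the main theorem, and Section \ref{sec:RR} states the extension. Section \ref{sec:examples} gives examples and Section \ref{sec:discussion} comments on scope. All proofs are in the Supplementary Materials appended below.

\section{Notation and setup}\label{sec:setup}

Let $Z\in\{0,1\}$ be the treatment, $X$ the measured covariates, and $D(z)\in\{0,1\}$ and $Y(z)\in[0,1]$ the potential intermediate and final outcomes. One observes $(X,Z,D,Y)$ with $D=D(Z)$ and $Y=Y(Z)$. Each cell $(Z=z,D=d)$ has positive probability given $X$. The principal stratum is $S=(D(1),D(0))$, with principal scores $e_s(x)=\bbP(S=s\mid X=x)$.

\begin{assumption}[Treatment ignorability]\label{a1}
$Z\perp\{S,Y(0),Y(1)\}\mid X$.
\end{assumption}
\begin{assumption}[Latent principal ignorability]\label{a2}
An unmeasured baseline variable $U$ satisfies $Y(z)\perp S\mid D(z),X,U$ for $z=0,1$.
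\end{assumption}
\begin{assumption}[Known odds ratio]\label{a3}
The function $\theta=e_{11}e_{00}/(e_{10}e_{01})$, with values in $[0,\infty]$, is given.
\end{assumption}

Assumption \ref{a2} is the form used by \citet{CHLb}. It follows from the original form $Y(z)\perp S\mid X,U$, because $D(z)$ is a function of $S$. Assumption \ref{a3} serves only to determine the principal scores. Indeed, the margins of $S$ given $X$ are identified, and $\theta$ increases strictly from $0$ to $\infty$ as $e_{11}$ crosses its feasible range.

Fix $x$ and a cell $(z,d)$, and drop them from the notation. The cell contains a target stratum $s$ and a companion $s'$, and the target has known share $w=e_s/(e_s+e_{s'})$. Let $F$ be the law of $Y$ in the cell, with mean $m$ and quantile function $Q(v)=\inf\{y:F(y)\ge v\}$. Let $G,G'$ be the laws of $Y(z)$ in $s,s'$, with means $\mu=\mu_{z,s}(x)$ and $\mu'=\mu_{z,s'}(x)$. Assumption \ref{a1} gives
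\begin{equation}\label{eq:mix}
F=wG+(1-w)G',\qquad m=w\mu+(1-w)\mu'.
\end{equation}
If one stratum is empty, as happens under monotonicity, the other has law $F$ and mean $m$. The formulas below concern the remaining case $0<w<1$.

The \emph{identified set} of a quantity is the set of its values over all full-data laws that obey the stated restrictions and induce the observed law. Bounds are \emph{sharp} when they are its endpoints. Functions of $x$ are measurable, and conditional statements hold for almost every $x$.

\section{Sensitivity bounds on the PCEs}\label{sec:bounds}

\subsection{Sensitivity parameters}

For $\lambda,\lb\in[1,\infty]$, call $\mu$ and $\mu'$ \emph{$(\lambda,\lb)$-close} if
\[
\mu\le\lambda\mu',\qquad \mu'\le\lambda\mu,\qquad
1-\mu\le\lb(1-\mu'),\qquad 1-\mu'\le\lb(1-\mu).
\]
Throughout, an inequality with an infinite factor imposes nothing. The model $\mathcal M(\lambda,\lb)$ consists of Assumptions \ref{a1} and \ref{a3} together with closeness of the two means in every cell that has two strata. The parameters may depend on the cell and on $x$.

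Let $P,P'$ be the laws of $U$ in $s,s'$ given $X=x$, and put $g(u)=\bbE\{Y(z)\mid D(z)=d,X=x,U=u\}$. Assumption \ref{a2} gives $\mu=\int g\,dP$ and $\mu'=\int g\,dP'$. For $R\in[1,\infty)$ and $r,\bar r\in[1,\infty]$, say that $U$ has \emph{strength at most $(R,r,\bar r)$} in the cell if
\begin{equation}\label{eq:strength}
P\le RP',\quad P'\le RP,\quad \sup g\le r\inf g,\quad \sup(1-g)\le\bar r\inf(1-g).
\end{equation}
Suprema and infima are essential ones with respect to $P+P'$. Thus $R$ limits the selection relative risk, and $r,\bar r$ limit the outcome relative risks for $Y(z)$ and $1-Y(z)$. Define
\[
B(R,r)=\frac{1+Rr}{R+r},\qquad B(R,\infty)=R.
\]

\begin{lemma}\label{lem:BF}
Under Assumption \ref{a2} and \eqref{eq:strength}, $\mu$ and $\mu'$ are $(B(R,r),B(R,\bar r))$-close.
\end{lemma}

The reason is that $RP-P'$ and $RP'-P$ are nonnegative and have the same mass, so the integrals of $g$ against them differ by a factor of at most $r$. As \citet{CHLb} note, the function $B$ also appears in \citet{RS}.

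\subsection{General bounds}

Write
\[
c_w(t)=w+(1-w)t,\qquad T_w^-=\frac1w\int_0^wQ(v)\,dv,\qquad T_w^+=\frac1w\int_{1-w}^1Q(v)\,dv,
\]
and let $I(w;\lambda,\lb)=[\mu^-,\mu^+]$, where
\begin{equation}\label{eq:bounds}
\begin{aligned}
\mu^-&=\max\left\{\frac{m}{c_w(\lambda)},\ 1-\frac{1-m}{c_w(1/\lb)},\ T_w^-\right\},\\
\mu^+&=\min\left\{\frac{m}{c_w(1/\lambda)},\ 1-\frac{1-m}{c_w(\lb)},\ T_w^+\right\}.
\end{aligned}
\end{equation}
The next lemma is about a single distribution and has no causal content.

\begin{lemma}\label{lem:split}
Let $F$ be a law on $[0,1]$ and $0<w<1$. Over all decompositions $F=wG+(1-w)G'$ into probability laws with $(\lambda,\lb)$-close means, the mean of $G$ takes exactly the values in $I(w;\lambda,\lb)$.
\end{lemma}

\begin{theorem}[\citealp{CHLb}]\label{thm:main}
\textup{(a)} In $\mathcal M(\lambda,\lb)$, the identified set of $\mu_{z,s}(x)$ is $I(w;\lambda,\lb)$. Moreover, choose a target stratum in each cell and, for each $x$, a point of its interval. Then one full-data law in the model attains all the chosen values.

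\textup{(b)} Under Assumptions \ref{a1}--\ref{a3} and \eqref{eq:strength}, $\mu_{z,s}(x)\in I(w;\lambda,\lb)$ whenever $\lambda\ge B(R,r)$ and $\lb\ge B(R,\bar r)$.

\textup{(c)} For binary $Y$, the terms $T_w^\pm$ may be deleted from \eqref{eq:bounds}.
\end{theorem}

The two means of a stratum belong to different cells, so joint attainment carries sharpness over to the effect $\Delta_s(x)=\mu_{1,s}(x)-\mu_{0,s}(x)$. Let $\mu_{z,s}^\pm(x)$ denote the bounds in arm $z$, both equal to $m$ if $w=1$.

\begin{corollary}\label{cor:PCE}
In $\mathcal M(\lambda,\lb)$, the identified set of $\Delta_s(x)$, where $e_s(x)>0$, is
\[
[\mu_{1,s}^-(x)-\mu_{0,s}^+(x),\ \mu_{1,s}^+(x)-\mu_{0,s}^-(x)].
\]
If $\bbP(S=s)>0$, averaging the endpoints over $X$ given $S=s$ yields the identified set of $\bbE\{Y(1)-Y(0)\mid S=s\}$.
\end{corollary}

\subsection{Bounds with a single factor}

Taking $\lambda=\lb$ recovers the formula of \citet[Theorem 1]{CHLa}.

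\begin{corollary}\label{cor:original}
Let Assumptions \ref{a1}--\ref{a3} hold, let $U$ have strength at most $(R,\rho,\rho)$ with $\rho<\infty$, and put $\BF=R\rho/(R+\rho-1)$. Then
\begin{equation}\label{eq:original}
\max\left\{\frac{m}{c_w(\BF)},1-\frac{1-m}{c_w(1/\BF)}\right\}
\le\mu\le
\min\left\{\frac{m}{c_w(1/\BF)},1-\frac{1-m}{c_w(\BF)}\right\}.
\end{equation}
In $\mathcal M(\BF,\BF)$ these bounds are sharp for binary $Y$. Hence they are the best bounds for $[0,1]$-valued outcomes in that model that use only $m$, $w$ and $\BF$.
\end{corollary}

The original statement asserts \eqref{eq:original} using only the first and third inequalities in \eqref{eq:strength}, and asserts sharpness without restricting the outcome. Section \ref{sec:examples} shows that neither of the other two inequalities can be dropped, and that sharpness can fail for a non-binary outcome.

\section{Extension to given relative risks}\label{sec:RR}

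Theorem \ref{thm:main}(a) is sharp given limits on ratios of means. An analyst who specifies $(R,r,\bar r)$ assumes more than this. The resulting identified set is again supplied by Lemma \ref{lem:split}, at a different mixing weight. Put
\[
\tau=\frac{wR+1-w}{R+1},\qquad \kappa=1-\frac1{c_w(R)},\qquad \phi(y)=(1-\kappa)m+\kappa y.
\]

\begin{theorem}\label{thm:RR}
Impose Assumptions \ref{a1}--\ref{a3}, and impose \eqref{eq:strength} in the two cells containing $s$, with limits that may depend on the cell and on $x$. The identified set of $\mu_{z,s}(x)$ is $\phi\{I(\tau;r,\bar r)\}$, with joint attainment over both arms and all $x$. Its endpoints are given by \eqref{eq:bounds} with $\lambda=B(R,r)$, $\lb=B(R,\bar r)$, and $T_w^\pm$ replaced by $\phi(T_\tau^\pm)$. For binary $Y$ it equals $I(w;\lambda,\lb)$.
\end{theorem}

For $r=\bar r=\infty$ and compliers under monotonicity, this is the interval that \citet{PLY} derive by bounding a density ratio of the outcome. \citet{CHLb} refer the question of attainment by a confounder to a supplementary remark, so I claim no priority for the binary case.

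The theorem also shows that, for binary $Y$, \eqref{eq:original} cannot be narrowed in the confounder model if only $\BF$ is known. For $\BF>1$, let $\rho\to\infty$ with $R=\BF(\rho-1)/(\rho-\BF)$. This keeps $\BF$ fixed, while $B(R,\rho)\to\BF$.

\section{Numerical examples}\label{sec:examples}

Take a randomized treatment, no covariates and four equally likely strata, so that $w=1/2$. In the first two examples $U$ is binary, and $Y(z)$ is Bernoulli with mean $g(U)$ given $(U,S)$. All assumptions of \citet{CHLa} then hold.

\subsection{Example one: both outcome scales are needed}

This configuration is Example 1 of \citet{CHLb}. Let $g(0)=0.4$, $g(1)=0.8$, $P(U=1)=0.9$ and $P'(U=1)=0.1$. Then $\mu=0.76$ and $m=0.6$. The original relative risks are $9$ and $2$, so $\BF=1.8$. The upper bound in \eqref{eq:original} is $5/7<\mu$. Only the fourth inequality in \eqref{eq:strength} fails at $(9,2,2)$.

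\subsection{Example two: both selection directions are needed}

Let $g(0)=1/3$, $g(1)=2/3$, $P(U=1)=0$ and $P'(U=1)=1/2$. Then $\mu=1/3$ and $m=5/12$. Both original relative risks equal $2$, so $\BF=4/3$. The lower bound in \eqref{eq:original} is $5/14>\mu$. Only the second inequality in \eqref{eq:strength} fails at $(2,2,2)$.

\subsection{Example three: the outcome distribution matters}

If $Y\equiv1/2$, then $\mu=1/2$, although \eqref{eq:original} has positive width for every $\BF>1$. If $F$ is uniform and $(R,r,\bar r)=(3,9,9)$, Theorem \ref{thm:main}(b) gives $[0.3,0.7]$, while Theorem \ref{thm:RR} gives $[0.375,0.625]$.

\section{Discussion}\label{sec:discussion}

The proof uses the selection limit only to say that two measures are nonnegative, and the outcome limits only to compare two averages of $g$. Both facts can be read backwards. This explains why the argument reaches the best constant without a maximization.

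Sharpness in Theorem \ref{thm:RR} refers to outcome relative risks defined within a cell. If one limit $r$ covers a whole treatment arm, as in \citet{CHLa}, all the bounds remain valid, but the other cell can add information. For instance, if that cell has mean $rm$, then $\inf g\ge m$, which forces $\mu=m$. The pairwise comparison estimands of \citet{CHLa} and questions of estimation are not treated here.

\section*{Supplementary Materials}

Sections S1--S3 are the complete proof of Theorem \ref{thm:main}.

\subsection*{S1\quad Proof of Lemma \ref{lem:BF}}

The measures $RP-P'$ and $RP'-P$ are nonnegative, and each has mass $R-1$. For finite $r$, integrating $g$ against them gives
\begin{equation}\label{eq:key}
R\mu-\mu'\ \le\ (R-1)\sup g\ \le\ r(R-1)\inf g\ \le\ r(R\mu'-\mu),
\end{equation}
that is, $(R+r)\mu\le(1+Rr)\mu'$. For $r=\infty$, $P\le RP'$ gives $\mu\le R\mu'$. Exchanging the strata and replacing $g$ by $1-g$ give the other three inequalities. \qed

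\medskip\noindent
\emph{Remark.} If only $P\le RP'$ is assumed, use $(R-1)P$ in place of $RP-P'$. The same line reads $(R-1)\mu\le r(R\mu'-\mu)$, which is the Ding--VanderWeele bound $\mu\le Rr\mu'/(R+r-1)$.

\subsection*{S2\quad Proof of Lemma \ref{lem:split}}

First ignore closeness. In any decomposition the distribution functions satisfy $wG\le F\le wG+1-w$. Hence the quantile function $Q_G$ of $G$ satisfies
\[
Q(wv)\le Q_G(v)\le Q(wv+1-w),\qquad 0<v<1,
\]
and integration gives $T_w^-\le\mu\le T_w^+$. Conversely, the window average
\[
W(t)=\frac1w\int_t^{t+w}Q(v)\,dv,\qquad 0\le t\le1-w,
\]
is continuous and nondecreasing, and runs from $T_w^-$ to $T_w^+$. Given $\mu$ in this range, take the least $t$ with $W(t)=\mu$. Let $\xi$ be uniform on $(0,1)$, so that $Q(\xi)$ has law $F$. The laws of $Q(\xi)$ given $\xi\in(t,t+w)$ and given $\xi\notin(t,t+w)$ form a decomposition whose first component has mean $\mu$.

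Now impose closeness. In every decomposition $m=w\mu+(1-w)\mu'$, so for finite $\lambda$
\[
\mu/\lambda\le\mu'\le\lambda\mu
\quad\Longleftrightarrow\quad
\frac{m}{c_w(\lambda)}\le\mu\le\frac{m}{c_w(1/\lambda)}.
\]
For $\lambda=\infty$ the right side is $0\le\mu\le m/w$, which always holds. The same equivalence for $1-\mu$, $1-\mu'$, $1-m$ and $\lb$ gives the remaining two terms of \eqref{eq:bounds}. \qed

\subsection*{S3\quad Proof of Theorem \ref{thm:main}}

(a) By \eqref{eq:mix} and Lemma \ref{lem:split}, $\mu\in I(w;\lambda,\lb)$. For attainment, use the window in S2 to split each cell at the chosen value, and give law $F$ to a stratum that is alone in its cell. This assigns a law $G_{z,s}(\cdot\mid x)$ to each arm and nonempty stratum. These laws are measurable in $x$, because for $a\ge0$ the window position satisfies $t\le a$ exactly when $W(\min\{a,1-w\})\ge\mu$.

Draw $(X,Z)$ from its observed law. Without reference to $Z$, draw $S$ with probabilities $e_s(X)$, and then draw $Y(0),Y(1)$ independently from $G_{0,S}(\cdot\mid X)$ and $G_{1,S}(\cdot\mid X)$. Assumptions \ref{a1} and \ref{a3} hold, the means are the chosen ones and are close, and \eqref{eq:mix} returns the observed law in every cell.

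(b) By Lemma \ref{lem:BF} the two means are $(\lambda,\lb)$-close. Apply Lemma \ref{lem:split} to \eqref{eq:mix}.

(c) For binary $Y$, $T_w^-=\max\{0,1-(1-m)/w\}$ and $T_w^+=\min\{1,m/w\}$. Since $c_w\ge w$, the other terms in \eqref{eq:bounds} are at least as restrictive. \qed

\subsection*{S4\quad Proofs of Corollaries \ref{cor:PCE} and \ref{cor:original}}

In Corollary \ref{cor:PCE}, validity follows by subtraction and averaging. The law of $X$ given $S=s$ is known, since it has density proportional to $e_s(x)$ with respect to the law of $X$. For each $a\in[0,1]$, Theorem \ref{thm:main}(a) attains
\[
\mu_{1,s}=(1-a)\mu_{1,s}^-+a\mu_{1,s}^+,\qquad \mu_{0,s}=(1-a)\mu_{0,s}^++a\mu_{0,s}^-
\]
for all $x$ at once. As $a$ varies, the conditional and marginal effects fill their intervals.

For Corollary \ref{cor:original}, note that $\BF$ arises from the fraction $(1+R\rho)/(R+\rho)\ge1$ by subtracting one from numerator and denominator. Thus $\BF\ge B(R,\rho)$, and Theorem \ref{thm:main}(b) gives \eqref{eq:original}. Parts (a) and (c) give sharpness. \qed

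\subsection*{S5\quad Proof of Theorem \ref{thm:RR}}

Put $\alpha=R/(R+1)$. For any laws $H_1,H_0$ with means $\nu_1,\nu_0$, the relations
\begin{equation}\label{eq:remix}
G=\alpha H_1+(1-\alpha)H_0,\qquad G'=(1-\alpha)H_1+\alpha H_0
\end{equation}
imply $wG+(1-w)G'=\tau H_1+(1-\tau)H_0$. When this mixture is $F$, they also imply $\mu=\phi(\nu_1)$, because $(1-\kappa)(1-\tau)=1-\alpha$.

\emph{Validity.} If $R=1$, then $\mu=m$ and $\phi\equiv m$. Otherwise normalize the two measures of S1:
\[
M_1=\frac{RP-P'}{R-1},\qquad M_0=\frac{RP'-P}{R-1}.
\]
Then $P=\alpha M_1+(1-\alpha)M_0$ and $P'=(1-\alpha)M_1+\alpha M_0$. Let $H_j$ be the law of $Y(z)$ given $D(z)=d$, $X=x$, $U=u$, averaged over $u\sim M_j$. Assumption \ref{a2} gives \eqref{eq:remix}. The means $\nu_j=\int g\,dM_j$ lie between $\inf g$ and $\sup g$, so they are $(r,\bar r)$-close. Lemma \ref{lem:split} gives $\nu_1\in I(\tau;r,\bar r)$.

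\emph{Attainment.} In each arm $z$ and at each $x$, choose $\nu_1\in I(\tau;r,\bar r)$. The window in S2 gives $F=\tau H_{z,1}+(1-\tau)H_{z,0}$ with $(r,\bar r)$-close means, the first being $\nu_1$. If $w=1$, take both laws equal to $F$. Let $s_z'$ be the companion of $s$ in arm $z$, and note that $s_0'\ne s_1'$.

Draw $(X,Z,S)$ as in S3. Next draw independent binary variables $V_0,V_1$, where $V_z=1$ has probability $1-\alpha_z$ if $S=s_z'$ and probability $\alpha_z$ otherwise. Set $U=(V_0,V_1)$. Finally, draw $Y(z)$ from $H_{z,V_z}$ if $S\in\{s,s_z'\}$, and from the observed law of the other cell of arm $z$ if not.

Assumptions \ref{a1}--\ref{a3} hold by construction. In the cell $\{s,s_z'\}$, the variable $V_{1-z}$ has the same law in both strata and is independent of $V_z$ within each. The likelihood ratio of $U$ is therefore $R$ or $1/R$. The function $g$ takes the values $\nu_1$ and $\nu_0$, so \eqref{eq:strength} holds. So does \eqref{eq:remix}, whence the observed law is reproduced and $\mu=\phi(\nu_1)$.

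\emph{Endpoints.} Substitution gives $B(R,1/t)=1/B(R,t)$ and
\[
1-\kappa+\frac{\kappa}{c_\tau(t)}=\frac{R+t}{(R+1)c_\tau(t)}=\frac1{c_w\{B(R,t)\}},
\]
with limits taken at $t=0$ and $t=\infty$. Hence the nondecreasing map $\phi$ sends $m/c_\tau(t)$ to $m/c_w\{B(R,t)\}$, and sends $1-(1-m)/c_\tau(t)$ to $1-(1-m)/c_w\{B(R,t)\}$. Taking $t=r,1/r,\bar r,1/\bar r$ gives the stated endpoints. For binary $Y$, the argument in S3(c) removes the trimmed means from both $I(\tau;r,\bar r)$ and $I(w;\lambda,\lb)$. \qed

\end{document}
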